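# Rare-event estimation based on quasi-processes from discrete samples of Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-process method estimates a path expectation of a Lévy process by averaging over permutations of $n$ observed increments. We ask how rare an event it can estimate with vanishing relative error, and whether another method reaches rarer ones. For nonnegative monotone functionals of at most $n^{1-\varepsilon}$ increments, we prove that whenever the permutation average fails, no estimator succeeds uniformly in a shrinking neighbourhood of the increment law. No tail condition is needed, and nothing is lost in the sample size. For ultimate ruin under Cramér's condition, the ratio of the estimate to the truth is asymptotic to an explicit product. This gives necessary and sufficient conditions for the ratio to tend to one, and to zero. We compute the resulting thresholds for light and heavy tails.

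*Keywords:* Lévy processes; quasi-process; rare events; ruin probability; relative error; local optimality.

*MSC2010:* **62G20**; 60G51, 62M05.

## 1 Introduction

Lévy processes are standard models for the surplus of an insurer, and solvency is assessed through expectations of functionals of their paths. Many of these expectations are small by design. An estimate is then useful only if its *relative* error is small, although the event concerned has typically never occurred in the data.

Let $X_t=u-S_t$, where the net loss $S$ is a Lévy process with $S_0=0$, Gaussian variance $\sigma^2$ and Lévy measure $\nu$. We observe the increments
$$
Y_j=S_{jh_n}-S_{(j-1)h_n},\qquad j=1,\dots,n,
$$
over the horizon $T_n=nh_n$. One target is the ruin probability
$$
\psi(u)=\mathbb P\Big(\sup_{t\ge0}S_t>u\Big)
$$
for a large capital $u$. Another is the expected discounted time that $X$ spends above a high dividend threshold before ruin and maturity. Both functionals are monotone in the increments.

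Shimizu and Shiraishi [14] proposed averaging path functionals over *quasi-processes*, the step paths obtained by permuting $Y_1,\dots,Y_n$. They proved consistency for fixed bounded contrasts that admit a uniform finite-horizon approximation. Earlier, Frees [5] proved strong consistency of sample-reuse estimators of the ruin probability at a fixed capital. A permutation can assemble a catastrophe from ordinary increments, so the method extrapolates beyond the observed path. How far can this extrapolation be trusted, and can any other method go further?

The closest work on small probabilities concerns other estimators. In the compound Poisson model, Grandell [6] found a lognormal error at $u\asymp\sqrt{T_n}$ for estimates based on an estimated adjustment coefficient. Huang, Lam and Liu [9] analysed the effect of truncating the summands on tail probabilities of i.i.d. sums, and derived heuristic sample-size requirements. Henkes, van Parys and Zwart [7] studied data-driven capital buffers on the logarithmic scale.

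**Our contribution.** Theorem 3.1 answers the second question for all monotone functionals of at most $n^{1-\varepsilon}$ increments. If the permutation average is not relatively consistent, then there are nearby increment laws with different values of the target whose mixture cannot be reliably distinguished from the truth. Hence, if *any* estimator is relatively consistent locally uniformly, so is the permutation average. This fails without monotonicity.

**Theoretical properties.** Theorem 4.1 answers the first question for ultimate ruin under Cramér's condition $\mathbb Ee^{\gamma S_1}=1$. For every $u_n\to\infty$, the quasi-process estimator satisfies
$$
\frac{\widehat\psi_n(u_n)}{\psi(u_n)}=\prod_{j=1}^n\big\{1+p_n(e^{\gamma Y_j}-1)\big\}+o_p(1),
$$
where $p_n$ is the typical duration of a path to ruin divided by $T_n$, capped at one. If $\mathbb Ee^{2\gamma S_1}<\infty$, relative consistency holds exactly when $u_n=o(\sqrt{T_n})$. Probabilities as small as $e^{-o(\sqrt{T_n})}$ are then within reach. For exponential claims the threshold can be a smaller power of $T_n$.

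**Practical implications.** Beyond the threshold the error has a definite sign: the ratio tends to zero, and the required capital is understated by an amount tending to infinity. At the light-tailed thresholds just described, even continuous observation does not allow another estimator to go further.

Section 2 represents the estimator as a likelihood ratio. Section 3 proves the optimality theorem, and Section 4 the product formula. Section 5 computes thresholds and gives a lower bound within the Lévy model. Section 6 discusses the scope of the results.

### Notation

We often drop the index $n$, writing $h$, $T$, $u$ and $p$. The law of $Y_1$ is $\mu$, and $Y=(Y_1,\dots,Y_n)$. We write $Q^m$ for a product measure, $Qf=\int f\,dQ$, and $\overset p\to$ for convergence in probability. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2 Quasi-process averages as likelihood ratios

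A functional of the quasi-process on $[0,mh]$ is a function of its first $m$ increments. Let $\mathcal S_n$ be the $\sigma$-field generated by the order statistics of $Y$.

**Definition 2.1.** For $m\le n$ and measurable $F:\mathbb R^m\to[0,\infty)$, the *quasi-process estimator* of $\mu^mF$ is
$$
\widehat P_nF=\frac1{n!}\sum_iF(Y_{i(1)},\dots,Y_{i(m)})=\mathbb E[F(Y_1,\dots,Y_m)\mid\mathcal S_n],
$$
where $i$ runs over the permutations of $\{1,\dots,n\}$. We call $F$ *monotone* if it is nondecreasing in all coordinates, or nonincreasing in all coordinates. An estimator is *relatively consistent* if its ratio to the target tends to one in probability.

Both $m$ and $F$ may depend on $n$. We assume $0<\mu^mF<\infty$ and put
$$
L_n=\frac{\widehat P_nF}{\mu^mF},\qquad \pi(dy)=\frac{F(y)}{\mu^mF}\,\mu^m(dy).
$$
Since $L_n\ge0$ and $\mathbb EL_n=1$, relative consistency is equivalent to $\mathbb E|L_n-1|\to0$.

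**Lemma 2.1.** Draw $y$ from $\pi$, append $n-m$ independent variables with law $\mu$, and permute the result uniformly. The resulting vector has density $L_n$ with respect to $\mu^n$.

*Proof.* Before the permutation the density is $F/\mu^mF$. Average it over the permutations. ∎

Thus the estimator works exactly when a path conditioned on the event becomes undetectable after being shuffled into ordinary data. Such "planting" identities are familiar from random combinatorial structures; see Achlioptas and Coja-Oghlan [1].

## 3 Main results for monotone functionals

In this section $\mu=\mu_n$ may be any sequence of laws on $\mathbb R$. For $0<\delta<1$, define
$$
\mathcal N_\delta(\mu)=\big\{(1+g)\mu:\ \mu g=0,\ |g|\le\delta,\ \mu g^2\le n^{\delta-1}\big\}.\tag{3.1}
$$

**Theorem 3.1.** Let $F$ be monotone and $m\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Fix $\delta\in(0,1)$, and suppose that $\widehat P_nF$ is not relatively consistent. Then there is $\omega>0$ such that, for infinitely many $n$, some finitely supported probability measure $w$ on $\mathcal N_\delta(\mu)$ satisfies:

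(a) $|Q^mF/\mu^mF-1|\ge\omega$ for every $Q$ in the support of $w$;

(b) the density of $\int Q^n\,w(dQ)$ with respect to $\mu^n$ has second moment at most $1/\omega$ under $\mu^n$.

The proof uses the truncated second-moment method for mixtures; see Ingster [10]. The main point is Step 3, which turns any failure of that method into a prior satisfying (a) and (b). Monotonicity is used only in Step 5.

*Proof.* Suppose that no such $\omega$ exists. We show that $\mathbb E|L_n-1|\to0$.

Write each increment as a monotone function of a uniform variable on $(0,n)$, choosing the direction so that $F$ becomes nonincreasing. A perturbation $1+g$ of the uniform law induces a perturbation of $\mu$, obtained by conditioning $g$ on the increment. This preserves the expectation of $F$, and increases neither the norms in (3.1) nor the second moment in (b). We may therefore assume that $\mu$ is uniform on $(0,n)$ and $\mu^mF=1$.

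Let $p=m/n$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure on $(0,n)$. The constraints in (3.1) become $\int g=0$, $|g|\le\delta$ and $\|g\|^2\le n^\delta$. Under $(1+g)\mu$ the target equals
$$
f(g)=\int\prod_{i=1}^m(1+g(y_i))\,\pi(dy).
$$
The $n$-sample densities of two perturbations $g,g'$ have inner product
$$
(1+\langle g,g'\rangle/n)^n\le e^{\langle g,g'\rangle}\tag{3.2}
$$
in $L^2(\mu^n)$. Applying our supposition to point masses $w$ gives
$$
\sup\Big\{|f(g)-1|:\ \textstyle\int g=0,\ |g|\le\delta,\ \|g\|\le1\Big\}\to0.\tag{3.3}
$$

*Step 1: counts under $\pi$.* Let $y(I)$ be the number of coordinates of $y$ in an interval $I$, and put $e_y(I)=y(I)-p|I|$. For $1\le|I|\le n/2$ and $s=\pm\delta/(4\sqrt{|I|})$, take
$$
1+g=e^{s\mathbf 1_I}/M,\qquad M=1+(e^s-1)|I|/n\ge3/4.
$$
Then $g=(e^s-1)(\mathbf 1_I-|I|/n)/M$ is admissible in (3.3). Hence, uniformly in $I$,
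$$
\int e^{sy(I)}\pi(dy)=f(g)M^m\le(1+o(1))\,e^{p|I|(s+s^2)}.
$$
Markov's inequality gives, for large $n$ and all $t>0$,
$$
\pi\big(|e_y(I)|>t\sqrt{|I|}\big)\le4e^{-\delta t/4}.\tag{3.4}
$$
The same moment bound shows that $\pi(y(I)>0)\to0$ when $|I|$ is fixed.

*Step 2: a histogram.* Fix an integer $a\ge5$ with $2/a<\min(\varepsilon,\delta)$, and set
$$
d=\lfloor(n/2)^{1/a}\rfloor,\qquad x_k=(k/d)^a\,n/2,\qquad b_k=k^{a/2-1/4}.
$$
For $1\le k\le d$, the two *bins of rank $k$* are $(x_{k-1},x_k]$ and $(n-x_k,n-x_{k-1}]$. We have $k^a\le x_k\le(2k)^a$, and the bin lengths lie between $k^{a-1}$ and $Ck^{a-1}$.

Cut each bin at unit spacings, and apply (3.4) to the initial segments ending at the cut points and to the whole bin. Counts are monotone between cut points. Thus, outside a set of $\pi$-measure $Ck^{a-1}e^{-ck^{1/4}}$,
$$
|e_y(J)|\le b_k\quad\text{for every interval $J$ within a bin of rank }k.\tag{3.5}
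$$
These bounds are summable in $k$.

Let $\mathcal G$ be the set of $y$ that satisfy (3.5) for all $k$ and have no coordinate in a bin of rank at most $K_n$. If $K_n\to\infty$ slowly enough, then $px_{K_n}\to0$ and, by Step 1, $\pi(\mathcal G)\to1$. Here (3.5) is automatic in the empty bins of rank at most $K_n$.

Define $g_y=e_y(I)/|I|$ on each bin $I$, so that $\int g_y=0$. For $y\in\mathcal G$ we have $|g_y|\le\bar g$, where $\bar g=p$ on ranks $k\le K_n$ and $\bar g=k^{3/4-a/2}$ on the other ranks. Summing over bins gives
$$
\|\bar g\|^2\le Cn^{3/(2a)},\qquad \int\bar g^3\le o(1)+C\sum_{k>K_n}k^{5/4-a/2}.
$$
Therefore
$$
\sup\bar g\to0,\qquad\|\bar g\|^2=o(n^\delta),\qquad p\|\bar g\|^2\to0,\qquad\int\bar g^3\to0.\tag{3.6}
$$

*Step 3: large overlaps produce a prior.* Put
$$
\ell(g)=\int_{\mathcal G}e^{\langle g,g_z\rangle}\pi(dz).
$$
Let $g=tg_y$ with $y\in\mathcal G$ and $0\le t\le1$. By (3.6), $(1+g)\mu\in\mathcal N_\delta(\mu)$ for large $n$. Since $g$ is constant on bins, every $z\in\mathcal G$ satisfies
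$$
\sum_ig(z_i)=\langle g,g_z\rangle,\qquad\sum_ig(z_i)^2=\langle g^2,g_z\rangle+p\|g\|^2=o(1).
$$
Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain, uniformly in $t$ and $y$,
$$
f(tg_y)\ge(1-o(1))\,\ell(tg_y).\tag{3.7}
$$

Fix $\eta>0$ and let $B=\{y\in\mathcal G:\ell(g_y)>1+2\eta\}$. We claim that $\pi(B)\to0$. Otherwise, pass to a subsequence on which $\pi(B)$ is bounded below. As $\ell(0)\le1$, each $y\in B$ has a smallest $t_y\in(0,1)$ with
$$
\ell(t_yg_y)=1+2\eta.
$$
Let $w$ be the law of $(1+t_yg_y)\mu$ under $\pi(\cdot\mid B)$. Its support is finite, because $g_y$ depends only on the bin counts.

By (3.7), the target is at least $1+\eta$ on this support for large $n$. By (3.2) and the inequality $e^{tx}\le1+e^x$ for $0\le t\le1$, the second moment in (b) is at most
$$
\frac1{\pi(B)^2}\int_B\int_B\big(1+e^{\langle t_yg_y,g_z\rangle}\big)\,\pi(dz)\,\pi(dy)\le1+\frac{1+2\eta}{\pi(B)}.
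$$
This contradicts our supposition and proves the claim.

Letting $\eta$ decrease slowly with $n$, we find $\mathcal G'\subset\mathcal G$ such that
$$
\pi(\mathcal G')\to1,\qquad\sup_{y\in\mathcal G'}\ell(g_y)\le1+o(1).\tag{3.8}
$$

*Step 4: the histogram is undetectable.* The histogram law of $y$ is $(1+g_y/p)\mu$. Let $H_y$ be the law of a uniformly permuted sample consisting of $m$ independent draws from it and $n-m$ independent draws from $\mu$.

The densities of $H_y$ and $H_z$ have inner product $\mathbb E\,r^J$. Here $r=1+\langle g_y,g_z\rangle/(mp)\ge0$, and $J$ is the size of the intersection of two independent uniform $m$-subsets of $\{1,\dots,n\}$. By Hoeffding [8, Theorem 4], the mean of a convex function of $J$ is at most its mean under the binomial law with parameters $(m,p)$. Hence
$$
\mathbb E\,r^J\le(1+\langle g_y,g_z\rangle/m)^m\le e^{\langle g_y,g_z\rangle}.
$$
By (3.8), the density of $H=\int H_y\,\pi(dy\mid\mathcal G')$ has second moment $1+o(1)$. Consequently,
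$$
\|H-\mu^n\|_{\rm TV}\to0.\tag{3.9}
$$

*Step 5: a monotone test gains nothing from positions within bins.* The test $\varphi=\mathbf 1_{\{L_n>1\}}$ is symmetric and nonincreasing. Let $Z$ be a sample of size $n-m$ from $\mu$. By Lemma 2.1,
$$
\tfrac12\mathbb E|L_n-1|=\int\mathbb E\varphi(y,Z)\,\pi(dy)-\mu^n\varphi.\tag{3.10}
$$

Fix $y\in\mathcal G$, and let $y'$ be a sample of size $m$ from its histogram, independent of $Z$. Write $N_y(x)=y((0,x])$, and similarly for other samples. On bins of rank at most $K_n$, we have $N_y=N_{y'}$.

On a bin of rank $k>K_n$, (3.5) gives $|N_y(x)-\mathbb EN_{y'}(x)|\le2b_k$. The variable $N_{y'}(x)$ is binomial. Counting from the nearer end of $(0,n)$ and using $pd\le1$, its variance is at most
$$
px_k+kb_k\le Ck^{a-1}.
$$
By Bernstein's inequality, a deviation exceeding $b_k$ at a given cut point has probability at most $2e^{-c\sqrt k}$. The mean changes by at most one between cut points.

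Put $\bar x=\min(x,n-x)$. A union bound shows that, with probability $1-o(1)$ uniformly in $y\in\mathcal G$,
$$
N_y(x)-N_{y'}(x)\le C\,\bar x^{\,1/2-1/(4a)}\,\mathbf 1_{\{\bar x\ge x_{K_n}\}}\quad\text{for all }x.\tag{3.11}
$$

We absorb this discrepancy by moving $Z$ slightly to the left. Fix $\rho\in(0,1)$ and set
$$
s(x)=\rho\big\{(1+\bar x)^{1/2-1/(8a)}-1\big\}.
$$
The map $x\mapsto x+s(x)$ is an increasing bijection of $[0,n]$. Let $Z'$ be the preimage of $Z$ under it. The coordinates of $Z'$ have law $(1+s')\mu$, and $\|s'\|^2\le2a\rho^2$. By (3.2), the laws of $Z$ and $Z'$ are within $(e^{2a\rho^2}-1)^{1/2}$ in total variation.

For an integer $j$ with $\bar j\ge x_{K_n}-1$ and $x\in[j,j+1]$,
$$
N_{Z'}(x)-N_Z(x)\ge Z\big((j+1,\,j+s(j)]\big).
$$
For large $n$ the right side is binomial with mean at least $s(j)/2$. It is therefore at least $s(j)/4$, except with probability $e^{-s(j)/16}$. The sum of these probabilities over $j$ tends to zero. Since $K_n\to\infty$, the quantity $s(j)/4$ eventually exceeds the right side of (3.11) on $[j,j+1]$, for all these $j$.

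It follows that $N_{y'}+N_{Z'}\ge N_y+N_Z$ everywhere, with probability $1-o(1)$. On this event each order statistic of $(y',Z')$ is at most the corresponding one of $(y,Z)$. By monotonicity,
$$
\mathbb E\varphi(y,Z)\le H_y\varphi+(e^{2a\rho^2}-1)^{1/2}+o(1)
$$
uniformly on $\mathcal G$. Integrate over $\mathcal G'$, use (3.8)–(3.10), and let $\rho\downarrow0$. ∎

**Corollary 3.1.** Let $F$ be monotone and $m\le n^{1-\varepsilon}$. Suppose that some estimator $\widetilde\theta_n$ satisfies
$$
\sup_{Q\in\mathcal N_\delta(\mu)}Q^n\big(|\widetilde\theta_n/Q^mF-1|>\eta\big)\to0\qquad\text{for every }\eta>0.
$$
Then
$$
\sup_{Q\in\mathcal N_{\delta/4}(\mu)}Q^n\big|\widehat P_nF/Q^mF-1\big|\to0.
$$

*Proof.* Take any $Q_n\in\mathcal N_{\delta/4}(\mu)$. For large $n$, the triangle inequality gives $\mathcal N_{\delta/4}(Q_n)\subset\mathcal N_\delta(\mu)$. If $\widehat P_nF$ is not relatively consistent under $Q_n$, apply Theorem 3.1 with $(Q_n,\delta/4)$.

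Under the resulting mixture, $\widetilde\theta_n/Q_n^mF\overset p\to1$, by (b) and the Cauchy–Schwarz inequality. The hypothesis also gives $\widetilde\theta_n/Q^mF\overset p\to1$, where $Q$ is the law drawn from $w$. This contradicts (a). ∎

**Remark 3.1.** Monotonicity cannot be dropped. Let $\mu$ be uniform on $(0,1)$, and let $F(y_1,y_2)$ indicate that the fractional part of $y_1+y_2$ is at most $n^{-3}$. Then $|n^3Q^2F-1|\le n^{\delta-1}$ on $\mathcal N_\delta(\mu)$, so the constant estimator $n^{-3}$ succeeds. However, $\widehat P_nF=0$ with probability at least $1-1/n$.

**Remark 3.2.** The alternatives in Theorem 3.1 cannot in general be required to be infinitely divisible. For standard Brownian motion and $F=\mathbf 1_{\{y_1>2\sqrt{h\log n}\}}$, the estimator vanishes with probability tending to one. Yet $\mu$ is the only infinitely divisible law in $\mathcal N_\delta(\mu)$, since such a law with Gaussian tails is Gaussian [13, Theorem 26.1]. For ruin, Section 5.2 gives Lévy alternatives.

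## 4 A product formula for the ruin probability

From now on $h\to0$, $T\to\infty$ and $u=u_n\to\infty$, at arbitrary speeds. The quasi-process estimator of the ruin probability is the proportion of permutations that lead to ruin:
$$
\widehat\psi_n(u)=\mathbb P\Big(\max_{k\le n}S_{kh}>u\ \Big|\ \mathcal S_n\Big),\qquad R_n=\frac{\widehat\psi_n(u_n)}{\psi(u_n)}.
$$
Note that $\mathbb ER_n\le1$. Write $\kappa(s)=\log\mathbb Ee^{sS_1}$. In this section we assume:

**(C)** There is $\gamma>0$ with $\kappa(\gamma)=0$ and $v:=\mathbb E[S_1e^{\gamma S_1}]<\infty$. The paths of $S$ are not confined to a lattice.

Let $\mathbb P^*$ be the Esscher measure, with density $e^{\gamma S_t}$ up to time $t$, and let $\tau_x=\inf\{t:S_t>x\}$. Under $\mathbb P^*$ we have $S_t/t\to v>0$ and $\tau_x/x\to1/v$ almost surely. We use Cramér's estimate: under (C),
$$
e^{\gamma x}\psi(x)=\mathbb E^*e^{-\gamma(S_{\tau_x}-x)}\longrightarrow C_0\in(0,1].\tag{4.1}
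$$
See Bertoin and Doney [2]; the compound Poisson case is the random-walk result in Feller [4, Chapter XII].

Put $\xi_j=e^{\gamma Y_j}$ and $\Phi(x)=\min(|x|,x^2)$. For $0\le q\le1$, define
$$
\Lambda(q,N)=\prod_{j=1}^N\{1+q(\xi_j-1)\},\qquad D(q,N)=N\,\mathbb E\Phi(q(\xi_1-1)).
$$

### 4.1 Products and thinned walks

**Lemma 4.1.** For $\Lambda=\Lambda(q,N)$, $D=D(q,N)$ and $h\le1$,
$$
\Big(1-\frac D{2N}\Big)^N\le\mathbb E\sqrt\Lambda\le e^{-D/12},\qquad\mathbb E|\Lambda-1|\le2\sqrt D,\qquad D\ge cq^2Nh.
$$

*Proof.* For $x\ge-1$ we have $\Phi(x)/6\le(\sqrt{1+x}-1)^2\le\Phi(x)$. The variable $x=q(\xi_1-1)$ is centred, so
$$
\mathbb E\sqrt{1+x}=1-\tfrac12\mathbb E(\sqrt{1+x}-1)^2.
$$
This gives the first assertion. It implies $\mathbb E(\sqrt\Lambda-1)^2\le D$, and the second follows by the Cauchy–Schwarz inequality. Finally,
$$
D\ge q^2N\,\mathbb E(\sqrt{\xi_1}-1)^2=2q^2N(1-e^{h\kappa(\gamma/2)}),
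$$
and $\kappa(\gamma/2)<0$ by strict convexity. ∎

**Lemma 4.2.** Let $B_1,\dots,B_N$ be independent Bernoulli variables with mean $q\in(0,1/2]$, independent of $Y$. For $x>0$, put
$$
V_k=\sum_{j\le k}B_jY_j,\qquad A_x=\Big\{\max_{k\le N}V_k>x\Big\}.
$$

(i) If $h\to0$, $x\to\infty$ and $\liminf vqNh/x>1$, then $e^{\gamma x}\mathbb P(A_x)\to C_0$.

(ii) With $D=D(q,N)$ and a universal constant $C$,
$$
e^{\gamma x}\,\mathbb E\big|\mathbb P(A_x\mid Y)-\mathbb P(A_x)\big|\le C(D^{1/3}+\sqrt q).
$$

*Proof.* (i) The retained increments form a copy of the walk $(S_{kh})$, run for an independent binomial number $K$ of steps. For some $\eta>0$ and $t=(1+\eta)x/v$, we have $\mathbb P(Kh\ge t+h)\to1$. For $\epsilon>0$, the strong Markov property gives
$$
\psi(x)\ge\mathbb P(A_x)\ge\mathbb P(Kh\ge t+h)\,\mathbb P(\tau_{x+\epsilon}\le t)\,\mathbb P\Big(\inf_{s\le h}S_s>-\epsilon\Big).
$$
Moreover,
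$$
\mathbb P(t<\tau_{x+\epsilon}<\infty)\le e^{-\gamma x}\,\mathbb P^*(\tau_{x+\epsilon}>t)=o(e^{-\gamma x}).
$$
Apply (4.1) and let $\epsilon\downarrow0$.

(ii) The left side is at most $2$, so assume $D\le1$. Let $\mathbb P^\circ$ have density $e^{\gamma V_N}$. Under it the pairs $(B_j,Y_j)_{j\le N}$ are i.i.d., and $(Y_j)_{j\le N}$ has density $\Lambda(q,N)$. Let $\zeta$ be the first $k$ with $V_k>x$, and put
$$
G=e^{-\gamma(V_\zeta-x)}\mathbf 1_{A_x}\in[0,1].
$$

Let $\varphi$ be a function of $Y_1,\dots,Y_N$ with $|\varphi|\le1$, and let $\mathcal F_k$ be generated by the first $k$ pairs. Then
$$
e^{\gamma x}\mathbb E[\varphi;A_x]=\sum_{k\le N}\mathbb E^\circ\big[G\,\mathbb E(\varphi\mid\mathcal F_k);\ \zeta=k\big].
$$
By Lemma 4.1, $|\mathbb E(\varphi\mid\mathcal F_k)-\mathbb E^\circ(\varphi\mid\mathcal F_k)|\le2\sqrt D$ for all $k\ge0$. Hence
$$
e^{\gamma x}|\operatorname{Cov}(\mathbf 1_{A_x},\varphi)|\le|\operatorname{Cov}^\circ(G,\varphi)|+4\sqrt D.\tag{4.2}
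$$

Set $\epsilon=\max(2q,D^{2/3})$ and $U_j=B_jY_j\mathbf 1_{\{q\xi_j\le\epsilon\}}$. Define $G'$ as $G$, with $U_j$ in place of $B_jY_j$. On $\{q\xi_1>\epsilon\}$ we have $\Phi(q(\xi_1-1))\ge\epsilon q\xi_1/4$. Thus
$$
\mathbb P^\circ(G\ne G')\le N\,\mathbb E[q\xi_1;\,q\xi_1>\epsilon]\le4D/\epsilon.
$$

For a function $f$ with $\mathbb E^\circ f(U_1)=0$,
$$
\mathbb E^\circ[f(U_1)\mid Y_1]=f(0)+r\{f(Y_1)-f(0)\},\qquad r=\frac{q\xi_1\mathbf 1_{\{q\xi_1\le\epsilon\}}}{1-q+q\xi_1}\le2\epsilon.
$$
The variance of this conditional mean is at most
$$
2\epsilon\,\mathbb E^\circ(f(U_1)-f(0))^2\le6\epsilon\,\mathbb E^\circ f(U_1)^2,
$$
because $\mathbb P^\circ(U_1=0)\ge1/2$.

This bound tensorizes, as in Witsenhausen [15]. Indeed, conditioning on $Y$ is a tensor product of contractions. It preserves the orthogonality of the Hoeffding components of $G'$, and multiplies the squared norm of each nonconstant component by at most $6\epsilon$. Therefore
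$$
|\operatorname{Cov}^\circ(G,\varphi)|\le\sqrt{6\epsilon}+8D/\epsilon.
$$
Insert this in (4.2) and take the supremum over $\varphi$. ∎

### 4.2 The exact criterion

**Theorem 4.1.** Assume (C), and put
$$
p_n=\min\Big(1,\frac{u_n}{vT_n}\Big),\qquad\Lambda_n=\Lambda(p_n,n),\qquad D_n=D(p_n,n).
$$
Then $R_n-\Lambda_n\overset p\to0$, and the convergence is in $L^1$ if $D_n$ is bounded. Moreover,
$$
R_n\overset p\to1\iff D_n\to0,\qquad\qquad R_n\overset p\to0\iff D_n\to\infty.
$$

*Proof.* Passing to subsequences, it suffices to consider two cases.

*Case 1: $D_n\le M$.* By Lemma 4.1, $p\to0$, so eventually $p=u/(vT)$. Fix $\eta\in(0,1/4)$ and put $N=\lfloor\eta n\rfloor$. Independently retain each of the first $n-N$ increments with probability $p$, and each of the last $N$ with probability $3p$.

Let $V$ be the retained sum in the first block, and let $E=\{\eta u/2\le u-V\le2\eta u\}$. Under the measure with density $e^{\gamma V}$, the variable $V$ has the $\mathbb P^*$-law of $S_{Kh}$, where $K$ is an independent binomial variable with parameters $(n-N,p)$. Thus $V/u\to1-\eta$ in probability under that measure, and
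$$
\mathbb E[e^{\gamma V};E^c]\to0.
$$

Let $A$ be the event that $E$ occurs and the retained walk in the second block exceeds $u-V$. Apply Lemma 4.2 to that block, conditionally on the first. We have $3vpNh\sim3\eta u$ and $D(3p,N)\le9\eta M$, so the conclusions hold uniformly in $x=u-V$ on $E$. We obtain $e^{\gamma u}\mathbb P(A)\to C_0$ and
$$
\mathbb E\big|e^{\gamma u}\mathbb P(A\mid Y,V)-C_0e^{\gamma V}\big|\le C(\eta M)^{1/3}+o(1).
$$

Now $\mathbb E[e^{\gamma V}\mid Y]=\Lambda(p,n-N)$. By independence and Lemma 4.1, this is within $2\sqrt{\eta M}$ of $\Lambda_n$ in $L^1$. Since $\Lambda_n$ is $\mathcal S_n$-measurable,
$$
\mathbb E\big|e^{\gamma u}\mathbb P(A\mid\mathcal S_n)-C_0\Lambda_n\big|\le C(\eta M)^{1/3}+2\sqrt{\eta M}+o(1).
$$

List the retained increments first and the others after them, keeping the order within each group. Given $\mathcal S_n$, this is a uniform arrangement of the data, and on $A$ it leads to ruin. Hence $\mathbb P(A\mid\mathcal S_n)\le\widehat\psi_n(u)$. The difference has mean at most $\psi(u)-\mathbb P(A)=o(e^{-\gamma u})$. Letting $n\to\infty$ and then $\eta\downarrow0$ proves $\mathbb E|R_n-\Lambda_n|\to0$.

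*Case 2: $D_n\to\infty$.* Lemma 4.1 gives $\Lambda_n\overset p\to0$. To treat $R_n$, put
$$
\chi_j=\min\{1,p(\xi_j-1)\},\qquad\Sigma=\sum_{j=1}^n(\chi_j-\mathbb E\chi_1).
$$
Since $x\min(1,x)=\Phi(x)$ for $x\ge-1$,
$$
\mathbb E\chi_1^2\le\frac{D_n}n,\qquad\mathbb E[(\xi_1-1)\chi_1]=\frac{D_n}{np},\qquad\mathbb E[\xi_1\chi_1^2]\le\frac{2D_n}{np}.
$$
In particular, $\mathbb P(\Sigma>D_n/2)\le4/D_n\to0$.

Let $\zeta=n\wedge\min\{k:S_{kh}>u\}$, and let $\mathbb P^\dagger$ have density $e^{\gamma S_{\zeta h}}$. Under $\mathbb P^\dagger$, the increments follow the Esscher law up to step $\zeta$ and the original law afterwards. Thus $\zeta/(np)\to1$ in $\mathbb P^\dagger$-probability.

Under the same measure, $\Sigma-\zeta D_n/(np)$ is a sum of martingale differences. Their conditional variances total at most $5D_n$ on $\{\zeta\le2np\}$. By stopping and Chebyshev's inequality, this sum is $O_p(\sqrt{D_n})$, so $\mathbb P^\dagger(\Sigma\le D_n/2)\to0$. Since $\Sigma$ is symmetric in the data,
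$$
\mathbb E[\widehat\psi_n(u);\Sigma\le D_n/2]=\mathbb P(S_{\zeta h}>u,\ \Sigma\le D_n/2)\le e^{-\gamma u}\,\mathbb P^\dagger(\Sigma\le D_n/2)=o(\psi(u)).
$$
Therefore $R_n\overset p\to0$.

It remains to prove the equivalences. By Lemma 4.1, $D_n\to0$ implies $\Lambda_n\to1$ in $L^1$. If $D_n\to D\in(0,\infty)$ along a subsequence, the limit points of $\mathbb E\sqrt{\Lambda_n}$ lie in $[e^{-D/2},e^{-D/12}]$. As $\sqrt{\Lambda_n}$ is bounded in $L^2$, it can then converge neither to zero nor to one. ∎

**Remark 4.1.** Consider the capital estimate $\widehat u_n=\inf\{x\ge0:\widehat\psi_n(x)\le\psi(u_n)\}$. Shifting $u_n$ by a constant multiplies $D_n$ by $1+o(1)$. Theorem 4.1, (4.1) and monotonicity therefore show that $\widehat u_n-u_n\overset p\to0$ if $D_n\to0$, and $\widehat u_n-u_n\overset p\to-\infty$ if $D_n\to\infty$.

## 5 Examples

### 5.1 Light-tailed claims

**Corollary 5.1.** Assume (C).

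(i) If $u/\sqrt T\to\infty$, then $R_n\overset p\to0$.

(ii) If $\kappa(2\gamma)<\infty$ and $u/\sqrt T\to x\in[0,\infty)$, then $R_n$ converges in law to $e^{sZ-s^2/2}$, where $Z$ is standard normal and $s=x\sqrt{\kappa(2\gamma)}/v$.

(iii) If $1<a\le2$, $\kappa(a\gamma)<\infty$ and $u=o(T^{1-1/a})$, then $R_n\overset p\to1$.

(iv) If $a>1$, $\nu(z,\infty)\ge ce^{-a\gamma z}$ for all $z>0$, and $u/T^{1-1/a}\to\infty$, then $R_n\overset p\to0$.

*Proof.* (i) Lemma 4.1 gives $D_n\ge cp^2T\to\infty$.

(ii) The variables $x_j=p(\xi_j-1)$ are centred, and
$$
n\mathbb Ex_1^2=np^2(e^{h\kappa(2\gamma)}-1)\to s^2.
$$
Every Lévy process satisfies $\sup_{h\le1}h^{-1}\mathbb P(S_h>z)\to0$ as $z\to\infty$. To see this, separate the jumps of modulus above a large constant and apply Chebyshev's inequality to the remainder.

Apply this fact under the Esscher transform with parameter $2\gamma$. It gives $\mathbb E[\xi_1^2;\xi_1>\epsilon/p]=o(h)$ for each $\epsilon>0$, which implies Lindeberg's condition. Thus $\sum x_j$ converges in law to $sZ$, while $\sum x_j^2\overset p\to s^2$ and $\max|x_j|\overset p\to0$. Expand $\log\Lambda_n$ to second order.

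(iii) For $x\ge-1$,
$$
\Phi(px)\le p^a\min(|x|^a,x^2)\le Cp^a\{(1+x)^a-1-ax\}.
$$
Hence $D_n\le Cnp^a(e^{h\kappa(a\gamma)}-1)\le CTp^a\to0$.

(iv) Considering a single large jump gives $\mathbb P(S_h>z)\ge ch\,\nu(z+1,\infty)$ for small $h$ and all $z>0$. Hence $D_n\ge n\mathbb P(\xi_1>2/p)\ge cTp^a\to\infty$. ∎

Part (ii) is the quasi-process counterpart of Grandell's limit [6]. The product $\Lambda_n$ is a binomial mixture of normalized elementary symmetric polynomials, whose behaviour at growing order was studied by van Es and Helmers [3] and Major [11].

Consider the jump diffusion used in [14], with premium rate $c_1$, claim rate $\lambda$ and exponential claims of mean $\bar m<c_1/\lambda$. If $u=T^\rho$ with $\rho>0$, then $R_n\overset p\to1$ for $\rho<\rho_*$ and $R_n\overset p\to0$ for $\rho>\rho_*$, where
$$
\rho_*=\min\big(\tfrac12,\ 1-\gamma\bar m\big).
$$
Without a Brownian component, $1-\gamma\bar m$ equals the loss ratio $\lambda\bar m/c_1$. For the values $(c_1,\sigma,\lambda,\bar m)=(20,10,5,3)$ of [14], we have $\rho_*=1/2$, and $s\approx0.141x$ in (ii).

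### 5.2 A lower bound within the Lévy model

Define the continuous-time analogue of $D_n$ by
$$
D_n^\circ=T\Big\{p^2\gamma^2\sigma^2+\int\Phi\big(p(e^{\gamma z}-1)\big)\,\nu(dz)\Big\}.
$$
It is at least $cTp^2$, and also at least $T\nu(\gamma^{-1}\log(2/p),\infty)$. It therefore diverges in cases (i) and (iv) of Corollary 5.1.

**Proposition 5.1.** Assume (C) and $D_n^\circ\to\infty$. There are Lévy laws $\mathbb P^{(n)}$, with Gaussian variance $\sigma^2$ and Lévy measures satisfying $\sup|d\nu^{(n)}/d\nu-1|\to0$, such that:

(a) their densities with respect to $\mathbb P$ on $[0,T_n]$ have second moment at most $e$;

(b) their ruin probabilities satisfy $\psi^{(n)}(u_n)/\psi(u_n)\to\infty$.

Consequently, no estimator based on the entire path on $[0,T_n]$ is relatively consistent under both $\mathbb P$ and $\mathbb P^{(n)}$.

*Proof.* Let $W$ be the standard Brownian motion driving $S$, and $\widetilde J$ its compensated jump measure. Put $\epsilon=(D_n^\circ)^{-1/2}$ and $\chi(z)=\min\{1,p(e^{\gamma z}-1)\}$. Let $Z$ be the stochastic exponential of
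$$
M_t=\epsilon p\gamma\sigma W_t+\epsilon\int_0^t\!\!\int\chi(z)\,\widetilde J(ds,dz).
$$
For large $n$, it is the density process of a Lévy law with Lévy measure $(1+\epsilon\chi)\nu$. Also $\mathbb EZ_T^2\le\exp(\epsilon^2D_n^\circ)=e$, which is (a).

Put $\beta=D_n^\circ/(pT)$. Under $\mathbb P^*$, the process $W$ has drift $\gamma\sigma$ and the jumps have intensity $e^{\gamma z}\nu(dz)$. Hence $M_t-\epsilon\beta t$ is a $\mathbb P^*$-martingale, and $\mathbb E^*[M]_t\le2\epsilon^2\beta t$.

For $\epsilon\le1/2$ we have $\log Z\ge M-[M]$. Set $b=\beta u/v\ge D_n^\circ$. Since $\tau_u\sim u/v$, Doob's inequality gives, under $\mathbb P^*$,
$$
\log Z_{\tau_u}\ge\epsilon b(1+o_p(1))-O_p(\epsilon\sqrt b)-O_p(\epsilon^2b)\overset p\to\infty.
$$
For every $A>0$, it follows that
$$
e^{\gamma u}\psi^{(n)}(u)=\mathbb E^*\big[Z_{\tau_u}e^{-\gamma(S_{\tau_u}-u)}\big]\ge A\big\{e^{\gamma u}\psi(u)-\mathbb P^*(Z_{\tau_u}<A)\big\}\to AC_0.
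$$
This proves (b). By (a) and the Cauchy–Schwarz inequality, convergence in $\mathbb P$-probability implies convergence in $\mathbb P^{(n)}$-probability. The last assertion follows. ∎

### 5.3 Regularly varying claims

For heavy tails, permutation cannot reach beyond the size of the largest observed claims. This confirms, for quasi-processes, the contrast described for i.i.d. sums in [9].

**Proposition 5.2.** Suppose that $\mathbb ES_1=-b\in(-\infty,0)$, and that $\bar\nu(z)=\nu(z,\infty)$ is regularly varying with index $-\alpha<-1$. Then $R_n\overset p\to1$ if $T\bar\nu(u)\to\infty$, and $R_n\overset p\to0$ if $T\bar\nu(u)\to0$.

*Proof.* We use the Pakes–Veraverbeke formula for Lévy processes (see Maulik and Zwart [12]), which under these assumptions reads
$$
\psi(u)\sim\frac1b\int_u^\infty\bar\nu(z)\,dz\sim\frac{u\bar\nu(u)}{b(\alpha-1)}.
$$
Fix $\epsilon>0$ and $A>1+\epsilon$. Call a jump of size $z$ at time $t$ *decisive* if
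$$
(1+\epsilon)(u+bt)<z\le Au.
$$
The number $V$ of decisive jumps is Poisson. By regular variation, $\mathbb EV/\psi(u)$ has a limit $r$, and $r\to1$ as $\epsilon\downarrow0$ and $A\uparrow\infty$.

Let $B$ be the event that $S$ exceeds $u$ at the end of a sampling interval containing a decisive jump. The Mecke formula gives
$$
\mathbb E[V;B^c]\le\mathbb EV\cdot\mathbb P\Big(\inf_t\{S_t+(1+\epsilon)bt\}\le-\epsilon u+(1+\epsilon)bh\Big)=o(\psi(u)),
$$
since the infimum is almost surely finite. Also $\mathbb E(V-1)^+\le(\mathbb EV)^2$. Therefore
$$
\mathbb E|V-\mathbf 1_B|=o(\psi(u)).\tag{5.1}
$$

Suppose that $T\bar\nu(u)\to0$. Let $E$ be the event that no jump on $[0,T]$ exceeds $u$. Then $\mathbb P(E)\to1$, and $E$ is invariant under permutations of the $n$ path segments. On $E\cap B$ there is a decisive jump after $T$, and such jumps are independent of ruin by time $T$. Hence
$$
\mathbb E[\widehat\psi_n(u);E]\le\psi(u)-\mathbb P(B)+\psi(u)\mathbb EV=(1-r+o(1))\psi(u).
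$$
Letting $r\to1$ gives $R_n\overset p\to0$.

Suppose that $T\bar\nu(u)\to\infty$. Then $u=o(T)$, so for large $n$ all decisive jumps precede $T$. Let $\bar V$ be the average of $V$ over permutations of the path segments. By (5.1), $R_n\ge\bar V/\psi(u)-o_p(1)$.

The variable $\bar V$ is a Poisson integral whose integrand is at most $Cu/T$ and is supported on $[0,T]\times(u,\infty)$. Its mean is $\mathbb EV$, and its variance is at most $Cu^2\bar\nu(u)/T=o(\psi(u)^2)$. Thus $R_n\ge r-o_p(1)$. Let $r\to1$ and use $R_n\ge0$ and $\mathbb ER_n\le1$. ∎

## 6 Concluding remarks

For monotone functionals of at most $n^{1-\varepsilon}$ increments, the quasi-process estimator is relatively consistent whenever locally uniform relative consistency is possible in the model of i.i.d. increments. For ultimate ruin under Cramér's condition, the single quantity $D_n$ decides between consistency, a nonvanishing random error, and underestimation by a diverging factor.

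These results concern the exact average over all permutations. Replacing $\widehat\psi_n$ by an average over $a_n$ independent uniform permutations adds a conditional variance of at most $\widehat\psi_n/a_n$. The conclusions for $R_n$ therefore persist if $a_n\psi(u_n)\to\infty$. We have not studied faster simulation of the average, nor whether Theorem 3.1 extends to every $m=o(n)$ or to multivariate increments.
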